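# Online Interaction Provably Buys Only a Logarithm: The Minimax Law of Imitation Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Environment interaction is the accepted remedy for compounding errors in imitation learning (IL). Existing guarantees for it assume known dynamics or additional structure on the environment. We determine what interaction is worth without such assumptions. Suppose the learner has $N$ demonstrations and $M$ online episodes, the expert is one of $2^p$ policies, and there are $2^q$ candidate returns in $[0,1]$. For $q\le p\le N$, the minimax imitation gap is, up to universal constants,

$$\sigma\sqrt{\frac qN}+\frac{\sqrt{pq}}{N}+\frac{p}{N\log(e+M/N)},$$

where $\sigma^2$ is the variance caused by the expert's own randomization. We also determine the rate in every other regime.

Three consequences follow. First, polynomially many episodes reduce worst-case compounding errors by only a logarithmic factor. Second, the statistical advantage of adversarial IL over behavioral cloning for stochastic experts can be attained with no interaction. Third, removing the last term requires reinforcement learning, and for deterministic experts reinforcement learning also suffices.

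## 1 Introduction

Behavioral cloning (BC) can lose reward quadratically in the horizon $H$ (Ross & Bagnell, 2010; Rajaraman et al., 2020). Adversarial imitation learning (AIL) interacts with the environment to match the expert on a class of rewards, and its guarantees are linear in $H$.

Xu et al. (2026) asked which algorithmic mechanisms are necessary for this improvement. They showed that IQ-Learn essentially reduces to BC despite its interactions, and that adding Bellman constraints gives a program, Dual Q-DM, equivalent to AIL. They concluded that the decisive ingredient is a component resembling reinforcement learning (RL).

That equivalence concerns a program that uses the true transitions at every state-action pair. It does not say what finitely many interactions achieve, or that an RL component is necessary. Finite-sample analyses of AIL with general function approximation assume conditions under which RL is already tractable (Xu et al., 2024; Li et al., 2025). The theory of BC needs no assumption on the dynamics (Foster et al., 2024). The two approaches have therefore not been compared on equal terms.

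> **Question.** With general policy and reward classes and arbitrary unknown dynamics, how much can $M$ online episodes improve imitation, and which part of the improvement requires RL?

### 1.1 Our Contribution

We determine the minimax imitation gap up to universal constants, for all numbers of demonstrations and episodes (Theorem 1). Table 1 shows the resulting dependence on the horizon.

**Table 1.** Imitation gaps for per-step rewards in $[0,1]$ and per-step classes of size $2^d$, with $d\ge\log_2H$ and $N\ge dH$. Here $\Lambda=\log(e+M/N)$.

| Result | Requires | Deterministic expert | Stochastic expert |
|---|---|---|---|
| BC (Foster et al., 2024) | Policy class, $M=0$ | $O(dH^2/N)$ | $\widetilde O(H^{3/2}\sqrt{d/N})$ |
| OPT-AIL (Xu et al., 2024) | Reward class, Bellman completeness, low eluder coefficient, large $M$ | $\widetilde O(H\sqrt{d/N})$ | $\widetilde O(H\sqrt{d/N})$ |
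| This paper | Policy and reward classes, any $M\ge0$ | $\Theta\big(\frac{dH^{3/2}}N+\frac{dH^2}{N\Lambda}\big)$ | $\Theta\big(H\sqrt{\frac dN}+\frac{dH^2}{N\Lambda}\big)$ |

The main work lies in two upper bounds. For $M\ge N$, an explicit algorithm is optimal. It rolls out one cloned policy and reweights the trajectories, with no Bellman backup and no value class (Theorem 3). For $M=0$, we show that the policy class affects only the $1/N$ term, even for stochastic experts (Theorem 4). Thus BC is not an optimal offline learner when the reward class is small.

We then identify the role of RL. Any learner that substantially beats the BC rate can be converted into an RL algorithm that uses no demonstrations (Theorem 2). Conversely, for deterministic experts, any RL algorithm yields the rate $dH^{3/2}/N$ with general function approximation (Theorem 5).

## 2 Preliminaries

**Markov Decision Process.** We consider finite layered MDPs with trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. Policies may depend on the history. Write $\pi(\tau)$ for the product of the action probabilities along $\tau$, and $P(\tau)$ for the product of the initial and transition probabilities. The trajectory law is then the pointwise product $\pi P$.

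In proofs we also allow history-dependent dynamics. In this product form, both policies and dynamics form compact convex sets. A convex combination is executed by drawing one component at the start of the episode. Every law on trajectories factors as $\pi P$, and we fix one factorization for each law. Put

$$\langle\pi,P\rangle_g=\sum_\tau\pi(\tau)P(\tau)g(\tau).$$

We write $\mathbb E_\pi$ for expectation under $\pi$ and the true dynamics, and $\mathbb E_{\mathrm E}$ when $\pi$ is the expert $\pi^{\mathrm E}$.

**Imitation Learning.** The learner knows a finite class $\Pi\ni\pi^{\mathrm E}$ and a finite class $\mathcal R$ of returns, each mapping trajectories to $[0,1]$. It receives $N$ independent expert trajectories and may run $M$ adaptively chosen episodes. It does not know $P$ and cannot query the expert. With $V_R^\pi=\mathbb E_\pi R$, the output is evaluated by the AIL objective

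$$\mathrm{Gap}(\hat\pi)=\max_{R\in\mathcal R}\big(V_R^{\pi^{\mathrm E}}-V_R^{\hat\pi}\big)_+ .$$

**Expert Variance.** Let $V_h$ and $Q_h$ be the expected values of $R$ when the expert continues from the prefixes ending in $s_h$ and $a_h$, respectively. Following Foster et al. (2024), define

$$\sigma_R^2=\mathbb E_{\mathrm E}\sum_{h=1}^H(Q_h-V_h)^2 .$$

This is at most $\mathrm{Var}(R)\le1/4$, and it is zero for a deterministic expert.

**Minimax Gap.** For given spaces and classes, consider the smallest worst-case value of $\mathbb E\,\mathrm{Gap}$ that a learner can attain over all $(\pi^{\mathrm E},P)$ with $\max_R\sigma_R\le\sigma$. Let $\mathfrak G(N,M)$ be its supremum over all finite state and action spaces and all classes with $|\Pi|\le2^p$ and $|\mathcal R|\le2^q$. Throughout,

$$\Lambda=\log(e+M/N),\qquad v=\sigma^2+\min\{1,p/N\}.$$

The symbols $\lesssim$ and $\asymp$ hide only universal constants. The Hellinger distance is $D(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$, and it satisfies $D^2\le\min\{2,\mathrm{KL}\}$.

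## 3 Revisiting the Value of Online Interaction

### 3.1 The Minimax Law

**Theorem 1.** For all integers $H\ge2$, $N,p,q\ge1$ and $M\ge0$, and all $\sigma\in[0,1/2]$,

$$\mathfrak G(N,M)\asymp\min\left\{1,\ \sqrt{\frac{v\min\{p,q\}}{N}}+\frac{p}{N\Lambda}\right\}.$$

Appendix A.1 contains the proof.

**Remark 1.** The first term remains even when the dynamics are known. Only the second depends on $M$. In particular,

$$\mathfrak G(\lceil\Lambda\rceil N,0)\lesssim\mathfrak G(N,M).$$

In the worst case, $M$ episodes are worth no more than a logarithmic increase in the number of demonstrations.

To display the horizon, consider additive returns with per-step rewards in $[0,1]$. Let the policy and reward classes be products of per-step classes $\Pi_h$ and $\mathcal R_h$, each of size at most $2^d$.

**Corollary 1.** If $H\ge2$, $d\ge\log_2H$ and $N\ge dH$, the minimax gap in this setting is of order

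$$\frac{dH^2}{N\min\{\Lambda,\sqrt H\}}\quad\text{for deterministic experts},\qquad H\sqrt{\frac dN}+\frac{dH^2}{N\Lambda}\quad\text{for general experts}.$$

The lower bounds hold with two actions.

Appendix A.2 contains the proof.

**Remark 2.** Replacing $H^2$ by $H^{2-c}$, for $0<c\le1/2$, takes $Ne^{\Theta(H^c)}$ episodes. The lower bound holds even if the learner is told the list of candidate MDPs, so a realizable or Bellman-complete value class does not remove it. It therefore applies to every sample-based implementation of AIL or Dual Q-DM.

### 3.2 Improving on Behavioral Cloning Requires Reinforcement Learning

An *RL problem* consists of a known return and a finitely supported prior over dynamics. Let $\varepsilon(m)$ be the smallest expected suboptimality attainable on it with $m$ episodes and no demonstrations.

Given $n\le N$ RL problems with a common horizon and action set, form their *union* as follows. Draw their dynamics independently and place them on disjoint states. An episode starts in each problem with probability $1/(2N)$, and otherwise follows a rewardless chain. The expert plays a deterministic optimal policy in each problem.

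**Theorem 2.** On the union, every learner with $N$ demonstrations and $M$ episodes satisfies

$$\mathbb E\,\mathrm{Gap}\ge\frac1{8N}\sum_{i=1}^n\varepsilon_i(\lfloor M/N\rfloor).$$

Appendix A.3 contains the proof, which is a black-box reduction.

**Remark 3.** Take $n$ copies of a problem whose optimal policies lie in a class of size $2^\beta$. Then $p=n\beta$, and BC guarantees a gap of $O(p/N)$. A learner with gap $p/(\lambda N)$ yields an RL algorithm with suboptimality at most $8\beta/\lambda$. This holds within any family of environments closed under such unions, even though the reward is known and the expert is optimal.

## 4 Attaining the Law

### 4.1 Optimal Use of Interaction Without Bellman Backups

Assume $M\ge N\ge2$ and $q\le\min\{p,N\}$. Set

$$n=\lfloor N/2\rfloor,\qquad m=\lfloor M/2\rfloor,\qquad K=12\sqrt{M/N},\qquad\gamma=\sqrt{vN/q}\ge1.$$

**Step I: Clone.** Put a uniform prior on $\Pi$, and let $\mu_t$ be the posterior mean policy after $t$ demonstrations. The dynamics cancel from this posterior. Let

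$$\mu=\frac1{n+1}\sum_{t=0}^n\mu_t,\qquad f_\pi=\min\{\pi/\mu,K\}-1\quad(\pi\in\Pi).$$

Where $\mu$ vanishes, every $\pi\in\Pi$ vanishes too, and we set $f_\pi=0$. Collect two batches of $m$ rollouts of $\mu$.

**Step II: Fit a critic.** For each $R$, start with weights $W_1(\pi,\xi)=1$ on $\Pi\times\{\pm1\}$. At the $t$-th rollout $\tau_t$ of the first batch, compute

$$F_t=\frac{\sum_{\pi,\xi}\xi\,W_t(\pi,\xi)f_\pi}{\sum_{\pi,\xi}W_t(\pi,\xi)},\qquad b_t=\mathrm{clip}_{[-2,2]}(\gamma F_t),$$

$$W_{t+1}(\pi,\xi)=W_t(\pi,\xi)\Big(1+\frac{f_\pi(\tau_t)\,[3+\xi(R-b_t)(\tau_t)]}{K}\Big).$$

The critic is $b_R=\frac1m\sum_tb_t$. Let $\hat\Delta_R$ be its average on $n$ unused demonstrations minus its average on the second batch.

**Step III: Reweight.** Compute

$$L_R(\pi)=\frac Km\sum_{\tau\in\text{second batch}}\log\Big(1+\frac{f_\pi(\tau)R(\tau)}K\Big),$$

and output $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{R\in\mathcal R}\,[L_R(\pi)-\hat\Delta_R]$.

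**Theorem 3.** In every MDP, this algorithm satisfies

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\lesssim\sqrt{\frac{vq}N}+\frac p{N\Lambda}.$$

Appendix B.1 contains the proof.

**Remark 4.** The critic has nearly the same difference in means between $\pi^{\mathrm E}$ and $\mu$ as $R$ does, but its second moment is penalized. It removes transition noise from the demonstrations without learning the dynamics or a value function. The rollouts are non-adaptive, and the running time is polynomial in $|\Pi|,|\mathcal R|,H,N,M$.

### 4.2 Distribution Matching Without Interaction

**Theorem 4.** For all $\Pi$, $\mathcal R$, $\sigma$ and $N$, there is a learner with $M=0$ such that, in every MDP with $\max_R\sigma_R\le\sigma$,

$$\mathbb E\,\mathrm{Gap}\lesssim\sigma\sqrt{\frac qN}+\frac{p+q}N .$$

Appendix B.2 contains the proof.

**Remark 5.** In the setting of Corollary 1, $O(dH^2/\varepsilon^2)$ demonstrations suffice offline for a gap of $\varepsilon\le1$. The guarantee for BC is $\widetilde O(dH^3/\varepsilon^2)$. Xu et al. (2024) saved this factor of $H$ using interaction and structural assumptions. With a realizable policy class, neither is needed.

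The loss of BC is real. Take $p$ equally likely initial states and one known reward. At each state, let the class play the unrewarded action with probability $1/2$ or $1/2+\sqrt{p/N}$, and let the expert always use $1/2$. When $N/p$ is large, the central limit theorem shows that maximum likelihood selects the larger value at a constant fraction of the states. Its gap is of order $\sqrt{p/N}$.

**Remark 6.** The proof passes to a Bayesian problem and compares four conditional laws of the next demonstration. Information about the worst reward enters the gap through a square root, as usual. Information about the expert's identity enters only linearly, because its first-order effect averages to zero. Lemma 4 controls the remainder with no dependence on $H$.

### 4.3 Reinforcement Learning Removes the Remaining Term

**Theorem 5.** Let the expert be deterministic, $N\ge2$ and $q\le\min\{p,N\}$. Put $\delta=\sqrt{q\min\{p,N\}}/N$. Suppose that, in the given environment, an RL algorithm attains expected suboptimality at most $\delta$ for any convex combination of returns in $\mathcal R$, using $m_{\mathrm{RL}}\ge1$ episodes. Then some learner attains $\mathbb E\,\mathrm{Gap}\lesssim\delta$ with $O((p+q\,m_{\mathrm{RL}})/\delta^2)$ episodes.

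Appendix B.3 contains the proof. Applied to per-step rewards as in Corollary 1, the theorem gives a gap of $O(dH^{3/2}/N)$.

> **Takeaway.** The $1/\sqrt N$ guarantee of distribution matching needs no interaction. Reweighting rollouts reduces the compounding term by a logarithm. Reducing it further requires solving RL problems.

## 5 Related Work

**Conventional Imitation Learning.** Rajaraman et al. (2020, 2021) established the tabular $H^2/N$ and $H^{3/2}/N$ bounds. Our lower bounds combine their rare-state constructions with standard combination locks. Xu et al. (2023) reached the $H^{3/2}/N$ rate with unknown tabular transitions. Swamy et al. (2022) extended replay estimation to parametric classes under additional conditions. Theorem 5 uses the replay idea together with the game-theoretic reduction of Syed & Schapire (2007).

**General Function Approximation.** Foster et al. (2024) proved the bound $\sigma\sqrt{p/N}+p/N$ for BC, up to a logarithm. Xu et al. (2024) and Li et al. (2025) analyze AIL under eluder-type conditions. Joshi et al. (2025) exploit a reward class in contextual bandits. Viano et al. (2026) study expert queries and show that a reward class alone is insufficient in general MDPs. Swamy et al. (2023) avoid global exploration through expert resets, with quadratic compounding for their algorithms.

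**Coverage and Estimation Tools.** Chen et al. (2025) identified the $1/\log K$ decay of coverage error and its consequences for best-of-$K$ sampling. This is the closest antecedent of our factor $1/\Lambda$. Step I uses the mixture estimator of Yang & Barron (1999). Step II draws on multiaccuracy (Kim et al., 2019), and Step III on logarithmic smoothing (Sakhi et al., 2024). Theorem 4 follows the information-and-duality method of Russo & Van Roy (2016) and Lattimore & Szepesvári (2019). The first inequality of Lemma 3 is the Pythagorean property of protocols from Bar-Yossef et al. (2004).

## 6 Conclusion

We determined the minimax trade-off between demonstrations and interactions for general finite classes, and identified the part of the imitation gap that requires RL. The law is a worst-case statement under realizability. Structured environments can behave better, as Theorem 5 shows. Our results are statistical: the explicit algorithms enumerate the classes, and the offline learner comes from a minimax argument and may be history-dependent. Efficient versions remain open.

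## A Omitted Results in Section 3

### A.1 Proof of Theorem 1

**Upper bound.** If $\min\{p,q\}\ge N$, the claimed rate is $1$ and there is nothing to prove. Assume otherwise, so that $N\ge2$.

If $q\ge p$, output the policy $\mu$ of Step I, and put $\eta=D(\pi^{\mathrm E}P,\mu P)$. Lemmas 1(a) and 2 give, for every $R$,

$$V_R^{\pi^{\mathrm E}}-V_R^\mu=\mathbb E_{\mathrm E}b^\star-\mathbb E_\mu b^\star\lesssim\sigma\eta+\eta^2 .$$

By (1) below, $\mathbb E\eta^2\le2p/N$. The expected gap is therefore $O(\sqrt{vp/N})$.

If $q<p$, use Theorem 3 when $M\ge N$. When $M<N$, we have $\Lambda\le2$ and use Theorem 4.

**Lower bound.** We give three constructions, padded with dummy steps to horizon $H$. Put $k=\min\{p,q,N\}$. In the first two, the dynamics are fixed and known, so interaction carries no information.

*Case I: a stochastic expert.* Take $k$ equally likely initial states and actions $\pm1$. For $z\in\{\pm1\}^k$ and $\delta=\frac14\sqrt{k/N}$, let

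$$\pi_z(a\mid s)=\frac{1+\delta az_s}2,\qquad R_z=2\sigma\,\mathbf 1\{a_1=z_{s_1}\}.$$

The variance constraint holds, and

$$\mathrm{Gap}=\frac{2\sigma}k\sum_s|\pi^{\mathrm E}(1\mid s)-\hat\pi(1\mid s)|.$$

Experts differing in one coordinate induce data laws with KL divergence $\frac Nk\delta\log\frac{1+\delta}{1-\delta}\le\frac16$. Assouad's lemma gives $\mathbb E\,\mathrm{Gap}\gtrsim\sigma\sqrt{k/N}$.

*Case II: unseen deterministic decisions.* Let $\ell=\lfloor\min\{p,N\}/k\rfloor$. Take $k$ groups of $\ell$ initial states, each state having probability $1/(2N)$. Put the remaining mass on a rewardless state. The expert's actions on the groups are independent uniform signs. For $z\in\{\pm1\}^k$, the return $R_z$ pays $1$ for action $z_g$ in group $g$. Then

$$\mathrm{Gap}=\frac1{2N}\sum_g|X_g-\hat X_g|,$$

where $X_g$ and $\hat X_g$ sum the probability of action $+1$ over group $g$, under the expert and the learner respectively.

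Let $u_g$ count the unseen states of group $g$. Given the data, $X_g$ is a known constant plus a $\mathrm{Bin}(u_g,1/2)$ variable. By symmetry and Khintchine's inequality, its expected distance from any estimate is $\gtrsim\sqrt{u_g}$. Each state is unseen with probability at least $1/2$, so $\mathbb E\sqrt{u_g}\ge\mathbb Eu_g/\sqrt\ell\ge\sqrt\ell/2$. Hence

$$\mathbb E\,\mathrm{Gap}\gtrsim\frac{k\sqrt\ell}N\gtrsim\frac{\sqrt{k\min\{p,N\}}}N .$$

Together, Cases I and II give $\mathfrak G\gtrsim\sqrt{vk/N}\ge\min\{1,\sqrt{v\min\{p,q\}/N}\}$.

*Case III: locks.* A $\beta$-bit lock has a secret drawn uniformly from $2^\beta$ actions. Playing the secret leads to a state with reward $1$, and every other action leads to a common failure state.

Regard the evaluation episode as an $(m+1)$-st guess. Until the first success, the feedback is always the same. So the probability that any of these guesses succeeds is at most $(m+1)2^{-\beta}$. With

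$$m=\lfloor M/N\rfloor,\qquad\beta=\lceil\log_2(2m+2)\rceil\asymp\Lambda,$$

we get $\varepsilon(m)\ge1/2$.

If $p\ge\beta$, apply Theorem 2 to $\min\{N,\lfloor p/\beta\rfloor\}$ locks. There are at most $2^p$ possible experts, and the gap is $\gtrsim\min\{1,p/(N\Lambda)\}$. If $p<\beta$, then $p/(N\Lambda)\lesssim1/N$, which Case II already covers. ∎

### A.2 Proof of Corollary 1

For the upper bounds, treat each single-step reward as a return. There are at most $H2^d\le2^{2d}$ of them, and the gap over the product class is at most $H$ times the gap over these returns. Apply Theorem 1 with $p=dH$, $q=2d$, and $\sigma=0$ or $1/2$.

For the lower bounds, let $L=\lfloor H/2\rfloor$. All decisions occur in the first $L$ steps. Their outcome is stored in the state and rewarded at each later step, which multiplies the gap by at least $H/2$.

- Case I with $k=d$ and $\sigma=1/2$ gives $\Omega(H\sqrt{d/N})$.
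- In Case II, use $d$ groups of $L$ initial states, and let the $j$-th member of each group make its decision at step $j$. Each step involves $d$ unknown bits, and the gap is $\Omega(dH^{3/2}/N)$.
- In Case III, suppose $\beta\le L$. Form $\lfloor L/\beta\rfloor$ disjoint windows of $\beta$ steps and assign $d$ locks to each. A lock waits for its window, records $\beta$ binary actions in its state, and then tests them against its secret. At each step the expert is described by one bit per active lock, so $|\Pi_h|\le2^d$. There are at most $dH\le N$ locks, and Theorem 2 gives $\Omega(dH^2/(N\Lambda))$.

If $\beta>L$, then $\Lambda\gtrsim H$, and the second construction already gives this last bound. ∎

### A.3 Proof of Theorem 2

Let $\Delta_i\ge0$ be the suboptimality of the output on problem $i$. Then $\mathrm{Gap}=\frac1{2N}\sum_i\Delta_i$.

We may assume that the learner uses all $M$ episodes. Let $\mathcal E_i$ be the event that no demonstration, and at most $M/N$ online episodes, start in problem $i$. The first condition has probability $(1-\frac1{2N})^N\ge\frac12$. The second is independent of it and has probability at least $\frac12$ by Markov's inequality. Thus $\Pr(\mathcal E_i)\ge\frac14$.

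The event $\mathcal E_i$ depends only on which problem each episode starts in, so it is independent of the dynamics. An RL algorithm for problem $i$ can therefore simulate the learner conditionally on $\mathcal E_i$. It draws the starting labels from their conditional law, draws and simulates all other problems and their experts, and forwards the episodes labelled $i$ to its own environment.

This algorithm uses at most $\lfloor M/N\rfloor$ episodes and no demonstrations. Hence $\mathbb E[\Delta_i\mid\mathcal E_i]\ge\varepsilon_i(\lfloor M/N\rfloor)$. Summing over $i$ proves the claim. ∎

## B Omitted Results in Section 4

### B.1 Proof of Theorem 3

**The cloned policy.** For $n+1$ independent expert trajectories, Bayes' rule gives

$$\prod_{t=0}^n\mu_t(\tau_{t+1})\ge|\Pi|^{-1}\prod_{t=0}^n\pi^{\mathrm E}(\tau_{t+1}).$$

Take logarithms and expectations, and use convexity of KL:

$$\mathbb E\,\mathrm{KL}(\pi^{\mathrm E}P\,\|\,\mu P)\le\frac{\log|\Pi|}{n+1}\le\frac{2p}N.\tag1$$

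Until the last paragraph, we condition on $\mu$. Put $w=\pi^{\mathrm E}/\mu$, $f=f_{\pi^{\mathrm E}}$ and $\eta=D(\pi^{\mathrm E}P,\mu P)$, and define

$$\epsilon=\mathbb E_\mu\big[(w-K)_++f^2/K\big].$$

Let $\phi(w)=w\log w-w+1$. Since $K\ge e^2$, we have $\phi(w)\ge\frac12w\log K$ for $w\ge K$. In that range the integrand of $\epsilon$ is at most $w\le2\phi(w)/\log K$.

The ratio $\phi(w)/(w-1)^2=\int_0^1\frac{1-t}{1+t(w-1)}\,dt$ is decreasing. Comparing it with its value at $K$ gives $(w-1)^2/K\le2\phi(w)/\log K$ for $w\le K$. Therefore

$$\epsilon\le\frac{2\,\mathrm{KL}(\pi^{\mathrm E}P\,\|\,\mu P)}{\log K}.\tag2$$

**Two moment bounds.** Let $G$ take values in $[0,6]$. Truncation only decreases importance weights, so

$$\mathbb E_\mu[f_\pi G]\le\mathbb E_\pi G-\mathbb E_\mu G\qquad(\pi\in\Pi).\tag3$$

For the expert, the two sides differ by at most $6\,\mathbb E_\mu(w-K)_+$. Also $fG/K\ge-1/2$, and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. Hence

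$$\mathbb E_\mu\frac1{1+fG/K}\le\exp\Big(-\frac{\mathbb E_{\mathrm E}G-\mathbb E_\mu G-72\epsilon}K\Big).\tag4$$

**Policy selection.** Let $\Delta_R=V_R^{\pi^{\mathrm E}}-V_R^\mu$, and define

$$e_1=\max_{\pi,R}\big(L_R(\pi)-V_R^\pi+V_R^\mu\big)_+,\quad e_2=\max_R\big(\Delta_R-L_R(\pi^{\mathrm E})\big)_+,\quad e_3=\max_R|\hat\Delta_R-\Delta_R|.$$

Comparing the objective of Step III at $\hat\pi$ and at $\pi^{\mathrm E}$ gives $\mathrm{Gap}(\hat\pi)\le e_1+e_2+2e_3$. Apply (3) and (4) with $G=R$, followed by Lemma 1(b). Since $q\le p$,

$$\mathbb E[e_1+e_2]\lesssim\epsilon+Kp/m.\tag5$$

**The critic.** Fix $R$, and take $b^\star$ from Lemma 2. Let $Z_t=\sum_{\pi,\xi}W_t(\pi,\xi)$, $u_t=\mathbb E_\mu b_t^2$ and $u^\star=\mathbb E_\mu(b^\star)^2$. With all functions evaluated at $\tau_t$,

$$K\Big(\frac{Z_{t+1}}{Z_t}-1\Big)=\sum_{\pi,\xi}\frac{W_t(\pi,\xi)}{Z_t}f_\pi\,[3+\xi(R-b^\star)]+F_t\,(b^\star-b_t).$$

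The function $3+\xi(R-b^\star)$ lies in $[0,6]$ and has the same mean under every policy. By (3), the sum has nonpositive conditional mean.

Pointwise, $b_t$ maximizes $F_tb-b^2/(2\gamma)$ over $b\in[-2,2]$. So the last term is at most $((b^\star)^2-b_t^2)/(2\gamma)$. It follows that

$$Y=\log\frac{Z_{m+1}}{Z_1}-\sum_t\frac{u^\star-u_t}{2\gamma K}$$

satisfies $\mathbb Ee^Y\le1$.

Next let $B_t=(\mathbb E_{\mathrm E}-\mathbb E_\mu)(R-b_t)$. Applying (4) conditionally at each round shows that

$$Y_\xi=-\log W_{m+1}(\pi^{\mathrm E},\xi)+\frac1K\sum_t(\xi B_t-72\epsilon)$$

satisfies $\mathbb Ee^{Y_\xi}\le1$.

Put $B_R=(\mathbb E_{\mathrm E}-\mathbb E_\mu)(R-b_R)$. Since $W_{m+1}(\pi^{\mathrm E},\xi)\le Z_{m+1}$ and $\mathbb E_\mu b_R^2\le\frac1m\sum_tu_t$, both signs satisfy

$$\xi B_R+\frac{\mathbb E_\mu b_R^2}{2\gamma}\le\frac{u^\star}{2\gamma}+72\epsilon+\frac Km\big(\log(2|\Pi|)+Y+Y_\xi\big).$$

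Lemmas 1(a) and 2 give $u^\star\lesssim\sigma^2+\eta^2$. By Lemma 1(b),

$$\mathbb E\max_R\Big(|B_R|+\frac{\mathbb E_\mu b_R^2}{\gamma}\Big)\lesssim\frac{\sigma^2+\eta^2}\gamma+\epsilon+\frac{Kp}m.\tag6$$

The error $\Delta_R-\hat\Delta_R$ equals $B_R$ plus the sampling errors of two averages of $b_R$. Both use samples independent of $b_R$. Moreover, $\mathbb E_{\mathrm E}b_R^2\le2\mathbb E_\mu b_R^2+8\eta^2$ by Lemma 1(a). Lemma 1(c) and (6) now give

$$\mathbb Ee_3\lesssim\frac{\sigma^2+\eta^2}\gamma+\frac{\gamma q}N+\epsilon+\frac{Kp}m.\tag7$$

**Combining the bounds.** Average (5) and (7) over $\mu$. By (1), $\sigma^2+\mathbb E\eta^2\le2v$. By (1), (2) and $\log K\gtrsim\Lambda$, we have $\mathbb E\epsilon\lesssim p/(N\Lambda)$. Finally,

$$\frac{Kp}m\lesssim\frac pN\sqrt{\frac NM}\lesssim\frac p{N\Lambda},\qquad\frac v\gamma=\frac{\gamma q}N=\sqrt{\frac{vq}N}.\qquad∎$$

### B.2 Proof of Theorem 4

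**Reduction to a prior.** An offline learner maps the finite set of datasets to policies. Such maps form a compact convex set, and the risk on each instance is continuous and convex in the map.

It suffices to bound the Bayes risk for every finitely supported prior on admissible instances. Indeed, the minimax theorem then gives a learner satisfying the bound on any finite set of instances. Compactness gives one satisfying it on all instances.

Fix such a prior on $\theta=(U,P)$, where $U\in\Pi$ is the expert. Let $\mathcal F_t$ denote the first $t-1$ demonstrations. At each $t\le N$, factor the conditional law of $\tau_t$ given $\mathcal F_t$ into a policy and dynamics. The learner outputs the average of these $N$ policies.

Add the zero function to $\mathcal R$, and let $J$ be a return attaining the gap of this output. Then $J$ is a function of $\theta$ and all the data, and its entropy is at most $\log(2^q+1)\le2q$.

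**Four laws.** Fix $t$ and suppress it from the notation. Define laws $\nu_i=\pi_iP_i$ as follows:

- $\pi_0=U$ and $P_0=\mathbb E[P\mid\mathcal F_t,U,J]$;
- $\nu_1$ is the law of $\tau_t$ given $(\mathcal F_t,U,J)$;
- $\nu_2$ is the law of $\tau_t$ given $(\mathcal F_t,J)$;
- $\nu_3$ is the law of $\tau_t$ given $\mathcal F_t$.

The learner averages the policies $\pi_3$. By conditioning on $(\mathcal F_t,U,J)$,

$$\mathbb E\,\mathrm{Gap}=\frac1N\sum_t\mathbb E\langle\pi_0-\pi_3,P_0\rangle_J.\tag8$$

Let $k_0=\mathrm{KL}(\nu_1\|\nu_0)$, $k_1=\mathrm{KL}(\nu_1\|\nu_2)$ and $k_2=\mathrm{KL}(\nu_2\|\nu_3)$. Then

$$\mathbb Ek_0\le I(J;\tau_t\mid\mathcal F_t,\theta),\qquad\mathbb Ek_1=I(U;\tau_t\mid\mathcal F_t,J),\qquad\mathbb Ek_2=I(J;\tau_t\mid\mathcal F_t).$$

The first relation follows from joint convexity of KL. Given $(\mathcal F_t,U,J)$, the law $\nu_1$ is the mean of the law of $\tau_t$ given $(\mathcal F_t,\theta,J)$. The law $\nu_0$ is the mean of $UP$, which is the law of $\tau_t$ given $(\mathcal F_t,\theta)$.

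The chain rule for mutual information now yields

$$\sum_t\mathbb Ek_0\le2q,\qquad\sum_t\mathbb Ek_1\le p,\qquad\sum_t\mathbb Ek_2\le2q.\tag9$$

Put $k=k_0+k_1+k_2$. The four laws are pairwise within Hellinger distance $\sqrt{3k}$. By the first part of Lemma 3, all products $\pi_iP_j$ are pairwise within $O(\sqrt k)$. Its second part then gives, for all indices,

$$\sum_\tau|\pi_i-\pi_{i'}|\,|P_j-P_{j'}|\lesssim k.\tag{10}$$

We split $\pi_0-\pi_3$ in (8) into three consecutive differences.

**The middle difference.** By (10),

$$\langle\pi_1-\pi_2,P_0\rangle_J\le\langle\pi_1-\pi_2,P_1\rangle_J+O(k).$$

Given $(\mathcal F_t,J)$, the return $J$ is fixed and $\nu_1$ is a random law with mean $\nu_2$. Lemma 4 bounds the expectation of the first term on the right by $18\,\mathbb Ek_1$.

**The outer differences.** Let $b^\star_{\theta,J}$ be the function from Lemma 2 for instance $\theta$ and return $J$. Define

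$$b=\frac{\mathbb E[P\,b^\star_{\theta,J}\mid\mathcal F_t,U,J]}{P_0},$$

with $b=0$ where $P_0=0$. Then $|b|\le2$, and Cauchy–Schwarz gives $\mathbb E_{\nu_0}b^2\le2\sigma^2$.

All four policies are determined by $(\mathcal F_t,U,J)$. So for $i\in\{0,2\}$, Lemma 2 and (10) give

$$\langle\pi_i-\pi_{i+1},P_0\rangle_J=\langle\pi_i-\pi_{i+1},P_0\rangle_b\le\langle\pi_i-\pi_{i+1},P_i\rangle_b+O(k).$$

Lemma 3 gives $D(\pi_iP_i,\pi_{i+1}P_i)\le\sqrt{2k_i}$. Lemma 1(a) gives $(\mathbb E_{\nu_i}b^2)^{1/2}\lesssim\sigma+\sqrt k$. A second application of Lemma 1(a) bounds the right side by $O(\sigma\sqrt{k_i}+k)$.

Adding the three differences and using (9) with Jensen's inequality,

$$\mathbb E\,\mathrm{Gap}\lesssim\frac1N\sum_t\mathbb E\big[\sigma\sqrt{k_0}+\sigma\sqrt{k_2}+k\big]\lesssim\sigma\sqrt{\frac qN}+\frac{p+q}N.\qquad∎$$

### B.3 Proof of Theorem 5

We use the standard guarantee that Hedge has regret $O(\sqrt{T\log k})$ over $T$ rounds, for $k$ options with gains in $[-1,1]$.

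**Estimating the expert's values.** Discard all non-deterministic policies. Choose $\pi_0\in\Pi$ consistent with the first $n=\lfloor N/2\rfloor$ demonstrations. Let $\zeta$ be the probability that a fresh expert trajectory disagrees with $\pi_0$. A union bound gives $\Pr(\zeta>x)\le2^pe^{-nx}$, so $\mathbb E\zeta\lesssim\min\{1,p/N\}$.

For $\pi\in\Pi$, let $z_\pi(\tau)$ be the first prefix of $\tau$ at which $\pi$ and $\pi_0$ prescribe different actions. For a function $c$ from prefixes to $[0,1]$, put

$$G_{\pi,c}(\tau)=R(\tau)-c(z_\pi(\tau)),$$

with value $0$ if there is no such prefix. Write $G_c=G_{\pi^{\mathrm E},c}$. Coupling the expert and $\pi_0$ until their first disagreement gives

$$V_R^{\pi^{\mathrm E}}=V_R^{\pi_0}+\mathbb E_{\mathrm E}G_c-\mathbb E_{\pi_0}G_c.\tag{11}$$

The learner can evaluate $G_c$ on demonstrations, and $\mathbb E_{\mathrm E}G_c^2\le\zeta$.

To make the last term of (11) small, collect $m=\lceil p/\delta^2\rceil$ rollouts $\tau_t$ of $\pi_0$. For each $R$, run Hedge on $\Pi\times\{\pm1\}$, with weights $\alpha_t$ and gains $\xi G_{\pi,c_t}(\tau_t)$. Choose $c_t(z)=\mathbf 1\{\omega_t(z)>0\}$, where $\omega_t(z)$ sums $\xi\alpha_t(\pi,\xi)$ over both signs and all $\pi$ that first disagree with $\pi_0$ at $z$. The weighted gain is

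$$\sum_{z\text{ prefix of }\tau_t}\omega_t(z)\big(R(\tau_t)-c_t(z)\big)\le0 .$$

The regret bound against $(\pi^{\mathrm E},\pm1)$ thus gives $|\sum_tG_{c_t}(\tau_t)|\lesssim\sqrt{mp}$. Let $\bar c$ be the average of the $c_t$. Since $G_c$ is affine in $c$, Azuma's inequality and $q\le p$ give

$$\mathbb E\max_R|\mathbb E_{\pi_0}G_{\bar c}|\lesssim\sqrt{p/m}\le\delta .$$

Let $\hat V_R$ be the average of $R$ on the rollouts plus the average of $G_{\bar c}$ on the unused demonstrations, clipped to $[0,1]$. Put $e_0=\max_R|\hat V_R-V_R^{\pi^{\mathrm E}}|$. Apply Hoeffding's inequality to the first average, and Lemma 1(c) with $\gamma=\sqrt{\min\{p,N\}/q}$ to the second. With (11), this gives $\mathbb Ee_0\lesssim\delta$.

**Matching the values.** Run Hedge on $\mathcal R$ for $T=\lceil q/\delta^2\rceil$ rounds. In round $t$, call the RL algorithm on the current mixture $R_t$ to get $\pi_t$. Draw one rollout $\tau_t'$ of $\pi_t$, and give each $R$ the gain $\hat V_R-R(\tau_t')$. Output the uniform mixture of the $\pi_t$.

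The regret bound and Azuma's inequality give

$$\mathbb E\,\mathrm{Gap}\le2\,\mathbb Ee_0+\frac1T\sum_t\mathbb E\big(V_{R_t}^{\pi^{\mathrm E}}-V_{R_t}^{\pi_t}\big)_++O(\sqrt{q/T})\lesssim\delta .$$

The number of episodes is $m+T(m_{\mathrm{RL}}+1)$. ∎

## C Technical Lemmas

**Lemma 1.**

(a) If $|b|\le2$ and $\eta=D(\nu,\nu')$, then

$$\sqrt{\mathbb E_{\nu'}b^2}\le\sqrt{\mathbb E_\nu b^2}+2\eta,\qquad|\mathbb E_{\nu'}b-\mathbb E_\nu b|\le2\eta\sqrt{\mathbb E_\nu b^2}+2\eta^2 .$$

(b) If $\mathbb Ee^{Y_i}\le1$ for $i\le k$, then $\mathbb E\max_i(Y_i)_+\le\log(k+1)$.

(c) Let $|b_i|\le2$ for $i\le k$, let $\gamma\ge1$, and let $\hat{\mathbb E}$ average over $n$ independent draws from $\nu$. Then

$$\mathbb E\max_i\big(|\hat{\mathbb E}b_i-\mathbb E_\nu b_i|-\mathbb E_\nu b_i^2/\gamma\big)_+\le2\gamma\log(2k+1)/n .$$

*Proof.* For (a), use the triangle inequality in $\ell_2$. Then apply Cauchy–Schwarz to the identity $\nu'-\nu=2\sqrt\nu(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2$.

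For (b), bound the maximum by $\log(1+\sum_ie^{Y_i})$ and use Jensen's inequality.

For (c), put $\lambda=1/(2\gamma)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, part (b) applies to the variables $n\lambda[\pm(\hat{\mathbb E}b_i-\mathbb E_\nu b_i)-\lambda\mathbb E_\nu b_i^2]$. ∎

**Lemma 2.** For every instance and return $R$, there is a function $b^\star$ with $|b^\star|\le2$ and $\mathbb E_{\mathrm E}(b^\star)^2\le2\sigma_R^2$ such that $\mathbb E_\pi b^\star=V_R^\pi-V_R^{\pi^{\mathrm E}}$ for every policy $\pi$.

*Proof.* Let $S_h=\sum_{j\le h}(Q_j-V_j)$. Let $T$ be the first $h$ with $|S_h|>1$, or $H$ if there is none. Define

$$b^\star=S_T+R-Q_T=S_{T-1}+R-V_T=R-V_1-\sum_{h<T}(V_{h+1}-Q_h).$$

The second expression gives $|b^\star|\le2$. In the third, the event $\{h<T\}$ is determined by the prefix ending in $a_h$. Given that prefix, $V_{h+1}-Q_h$ has mean zero under every policy. This proves the formula for the mean.

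Under the expert, $S$ is a martingale, so $\mathbb E_{\mathrm E}S_T^2\le\sigma_R^2$. The term $R-Q_T$ has mean zero given the prefix ending in $a_T$. It is bounded by $1$ and vanishes unless $|S_T|>1$. The first expression therefore gives $\mathbb E_{\mathrm E}(b^\star)^2\le2\,\mathbb E_{\mathrm E}S_T^2$. ∎

**Lemma 3.** Let $\eta=D(\pi P,\pi'P')$. Then $D(\pi P,\pi'P)$ and $D(\pi P,\pi P')$ are at most $\sqrt2\,\eta$, and

$$\sum_\tau|\pi-\pi'|\,|P-P'|\le4\eta^2 .$$

*Proof.* All four products of a policy and dynamics are probability laws. By the AM–GM inequality,

$$\sum_\tau(\sqrt\pi-\sqrt{\pi'})^2(P+P')=4-2\sum_\tau\sqrt{\pi\pi'}(P+P')\le4-4\sum_\tau\sqrt{\pi\pi'PP'}=2\eta^2 .$$

The same bound holds with policies and dynamics exchanged. This proves the first claim. For the second, write the summand as

$$|\sqrt\pi-\sqrt{\pi'}|(\sqrt P+\sqrt{P'})\cdot|\sqrt P-\sqrt{P'}|(\sqrt\pi+\sqrt{\pi'}).$$

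Each of the two factors has squared $\ell_2$ norm at most $4\eta^2$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 4.** Let $(\pi,P)$ be random with finitely many values, and let $\bar\pi\bar P$ be a factorization of the mean law $\mathbb E[\pi P]$. For every fixed $R$ with values in $[0,1]$,

$$\mathbb E\langle\pi-\bar\pi,P\rangle_R\le18\,\mathbb E\,\mathrm{KL}(\pi P\,\|\,\bar\pi\bar P).$$

*Proof.* Replace $R$ by $(1+R)/3$. It suffices to prove the bound with constant $6$ for returns in $[1/3,2/3]$.

*A concave potential.* Let $g(x,y)=x-y$, and let $\Psi(x,y)$ be the KL divergence from $\mathrm{Ber}(x)$ to $\mathrm{Ber}(y)$, that is, $x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. We claim that $\exp((g-\Psi)/6)$ is concave on $[1/3,2/3]^2$. Along a line with velocity $(\dot x,\dot y)$, this amounts to $(g'-\Psi')^2\le6\Psi''$. Put

$$\alpha=\dot x-\frac xy\dot y,\qquad\beta=\dot x-\frac{1-x}{1-y}\dot y,\qquad\varrho=\max\{|\alpha|,|\beta|\}.$$

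Direct differentiation gives

$$\Psi''=\frac{\alpha^2}x+\frac{\beta^2}{1-x}\ge\frac32\varrho^2,\qquad g'=y\alpha+(1-y)\beta,\qquad\beta-\alpha=\frac{(x-y)\dot y}{y(1-y)}.$$

By the mean value theorem, $\log\frac{x(1-y)}{y(1-x)}=c(x-y)$ for some $c\in[4,9/2]$. Hence

$$\Psi'=c(x-y)\dot x-(\beta-\alpha)=c(x-y)g'+\big(cy(1-y)-1\big)(\beta-\alpha).$$

Here $|g'|\le\varrho$, $|c(x-y)|\le3/2$ and $|cy(1-y)-1|\le1/8$. So $|g'-\Psi'|\le\frac{11}4\varrho\le3\varrho$, which proves the claim.

*Telescoping.* Fix a realization $(\pi,P)$. For a prefix $z$, let $x(z)$ be the expected return when continuing with $(\bar\pi,P)$. Let $y(z)$ be the expected return when continuing with $(\bar\pi,\bar P)$. We view $g$ and $\Psi$ as functions of $z$. Let $\Delta$ denote the increment caused by the next symbol. Let $\mathrm{KL}_z$ be the divergence between the laws of that symbol under $(\pi,P)$ and $(\bar\pi,\bar P)$.

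If the next symbol is an action, then $(x,y)(z)$ is the $\bar\pi$-average of its values at the children of $z$. The variational inequality $\mathbb E_\pi u\le\mathrm{KL}_z+\log\mathbb E_{\bar\pi}e^u$, with $u=(g-\Psi)/6$, and the concavity above give

$$\mathbb E_{\pi P}[\Delta g\mid z]\le\mathbb E_{\pi P}[\Delta\Psi\mid z]+6\,\mathrm{KL}_z .$$

If the next symbol is a state, compare two experiments. One draws a child from $P$ and tosses a coin with bias $x$ at that child. The other draws from $\bar P$ and uses bias $y$. The chain rule and data processing give

$$0\le\mathbb E_{\pi P}[\Delta\Psi\mid z]+\mathrm{KL}_z .$$

For a function $u$ of prefixes, let $\mathsf Au$ be the sum of its increments over the action steps of a trajectory. Sum the two inequalities along the trajectory. Since $\Psi$ is nonnegative at the empty prefix and zero at complete trajectories,

$$\mathbb E_{\pi P}[\mathsf Ax]-\mathbb E_{\pi P}[\mathsf Ay]\le6\,\mathrm{KL}(\pi P\,\|\,\bar\pi\bar P).$$

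The transition increments of $x$ have mean zero under $P$, so the first term equals $\langle\pi-\bar\pi,P\rangle_R$. The function $y$ does not depend on the realization, so the second term averages to $\mathbb E_{\bar\pi\bar P}[\mathsf Ay]=0$. Averaging over $(\pi,P)$ completes the proof. ∎
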